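\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\alg}{\textsc{Alg}}
\newcommand{\opt}{\textsc{Opt}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Optimal Regret against Budget-Balancing Benchmarks:\\ Any Budget, Many Resources, Unknown Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In adversarial Bandits with Knapsacks, a learner chooses among $K$ actions for $T$ rounds and pays for them from a budget $B$. Braverman, Liu, Mao, Schneider and Xue showed that she can compete with the best of $N$ strategies whose spending is within Earth Mover's Distance (EMD) $D$ of a sub-pacing pattern. Their regret bound is $\alpha\cdot O(\sqrt{KT\log N}+\sqrt D)$. It requires a single resource, a known distance $D$, and a bound $\alpha$ on the reward-to-cost ratio.

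We improve this bound and remove all three requirements. Let $\kappa=\min\{\alpha,T/B\}$, where $\alpha=\infty$ is allowed. For one resource we obtain regret $O(\sqrt{\kappa KT\log N}+\kappa\sqrt{DB/T})$, which replaces the factor $\alpha$ by at most $\sqrt\kappa$. With $m$ resources and only a guess $D_0\ge T$ of the distance, one algorithm handles every $D\ge D_0$ at once, and the second term is multiplied by $\nu\log(1+\sqrt{m/\nu})$, where $\nu=1+\log(D/D_0)$. We prove that this second term is optimal up to a constant, jointly in the budget, the number of resources and the error of the guess. For $N\ge KT$, the first term is optimal up to a factor $\sqrt{\log (KT)}$.
\end{abstract}

\noindent\textbf{Keywords:} Bandits with Knapsacks $\cdot$ Budget Pacing $\cdot$ Earth Mover's Distance

\section{Introduction}

A learner in a multi-armed bandit problem sees only the reward of the action she takes, so she must give up some reward to find out which actions are good. In the Bandits with Knapsacks (BwK) problem \cite{BKS}, actions also use up limited resources. An advertiser who bids in repeated auctions from a fixed budget is the standard example.

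When an adversary picks the rewards and costs, the learner cannot tell whether a unit of budget will be worth more later than it is now. This ``spend or save'' dilemma rules out sublinear regret against the best fixed distribution over actions \cite{ISSS}. Braverman et al.\ \cite{B25} avoid it by competing only with strategies that spread their spending fairly evenly over time, as measured by the Earth Mover's Distance (EMD).

Their guarantee is linear in the largest reward-to-cost ratio $\alpha$, so one cheap and valuable action can make it vacuous. Their algorithm also handles only one resource, and it must be told the permitted distance. Yet the distance of a strategy depends on costs that have not been revealed. We determine how the regret depends on the ratio, on the budget, on the number of resources, and on what is known about the distance.

\subsection{Benchmark and Results}

Let $\rho=B/T$. A spending pattern is sub-pacing if it never exceeds $\rho$ in a round. Given a set $F$ of $N$ strategies over $K$ actions, the benchmark $\opt_{D,F}$ is the largest reward of a strategy in $F$ whose spending on each resource is within EMD $D$ of a sub-pacing pattern. The main theorem of \cite{B25} gives expected regret
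\begin{equation}\label{eq:old}
\alpha\cdot O\big(\sqrt{KT\log N}+\sqrt D\big)
\end{equation}
for one resource and known $D$. To state our results, define
\[
\kappa=\min\{\alpha,1/\rho\},\qquad \psi(m,\nu)=\nu\log\big(1+\sqrt{m/\nu}\big).
\]
Our main result is an algorithm, \texttt{HedgedEMD}, with the following guarantee.

\smallskip
\noindent\textbf{Theorem \ref{thm:main} (restated, informal).}
Suppose there are $m$ resources, and fix any guess $D_0\ge T$. For all $D\ge D_0$ simultaneously,
\[
\opt_{D,F}-\texttt{HedgedEMD}\le O\Big(\sqrt{\kappa KT\log N}+\kappa\sqrt{\rho D}\cdot\psi\big(m,\,1+\log(D/D_0)\big)\Big).
\]

Three special cases show what is gained.
\begin{itemize}
\item \emph{One resource, known distance.} The regret is $O(\sqrt{\kappa KT\log N}+\kappa\sqrt{\rho D})$. Since $\kappa\rho\le1$, the factor $\alpha$ in \eqref{eq:old} drops to at most $\sqrt{\min\{\alpha,T/B\}}$, and no bound on the ratio is needed. For example, if $\alpha=B=\sqrt T$ and $D=T$, then \eqref{eq:old} is linear in $T$, while our bound grows as $T^{3/4}$.
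\item \emph{Many resources, known distance.} The second term grows by a factor $\log(m+1)$. A direct extension of the argument in \cite{B25} adds up the $m$ distances and loses $\sqrt m$.
\item \emph{One resource, unknown distance.} The second term grows by a factor $\sqrt{1+\log(D/D_0)}$. The analysis in \cite{B25}, with the step size tuned to $D_0$, loses $\sqrt{D/D_0}$.
\end{itemize}

We keep the primal-dual structure of \cite{B25} and replace both players. The primal player lowers the probability of every action by a fixed amount and gives the freed probability to the null action. An expensive action can lose $\kappa$ in Lagrangian reward, while the null action loses at most $1$. This asymmetry turns $\kappa$ into $\sqrt\kappa$.

The dual player of \cite{B25} moves her price slowly, so that a strategy close to pacing gains little from its fluctuations. Our dual player has no step size. She simulates traders who buy and sell the resources at her prices, and she picks the prices at which their holdings offset the learner's overspending. The traders' profit is then subtracted from the regret. We design them so that any price path that a strategy at distance $D$ can exploit also earns them a comparable profit.

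Neither term can be substantially improved.

\smallskip
\noindent\textbf{Theorems \ref{thm:lb1} and \ref{thm:lb2} (restated, informal).}
Let $D\ge T$ and $N\ge\max\{KT,m+1\}$. Even if $D$ is known, the worst-case regret of any algorithm is
\[
\Omega\Big(\min\Big\{\kappa B,\ \sqrt{\kappa KT\log N/\log(KT)}+\kappa\sqrt{\rho D}\log(m+1)\Big\}\Big).
\]
If $D$ is unknown, the full factor $\psi(m,1+\log(D/D_0))$ is necessary (Corollary~\ref{cor:price}).

\smallskip
Here $\kappa B$ is the trivial bound on the benchmark. We do not close the gap of $\sqrt{\log(KT)}$ in the first term.

\section{Related Work}

\subsection{Bandits with Knapsacks}

Stochastic BwK is due to \cite{BKS}. For finite policy classes, \cite{BLS,ADL} give stochastic regret bounds that are linear in $1+\opt/B$. Work on adversarial BwK mostly concerns competitive ratios \cite{ISSS,KS,CCK}. The device of capping prices at $T/B$ comes from \cite{ISSS,CCK}.

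The closest work is \cite{B25}. From it we take the benchmark, the summation by parts that pairs EMD with Lipschitz prices, and the use of martingale rewards in lower bounds. When $m=1$, $D$ is known, and $\alpha$ and $\rho$ are constants, our rate agrees with theirs.

The same authors \cite{B26} later considered the Kolmogorov distance $D_\infty$, the largest cumulative deviation from a spending plan. They obtain regret $O((\sqrt T+D_\infty)\sqrt{\log N})$ and extend their method to several resources. They assume full information, a known radius, and a constant reward-to-cost ratio up to a bounded residual. For the EMD benchmark with one resource, their bound becomes $O(\sqrt{(T+D)\log N})$. It can be smaller than ours when $D_\infty$ is much smaller than $\sqrt{\rho D}$, and we make no claim about that regime.

Stradi et al.\ \cite{Stradi} allow many resources and need no ratio bound. They obtain regret $\tilde O(\sqrt T/\rho_{\min})$ against fixed distributions that follow a spending plan in every round, where $\rho_{\min}$ is the smallest planned expenditure. Deviations from the plan are charged linearly.

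\subsection{Online Convex Optimization with Constraints}

In this literature the learner may violate the constraints, and regret and violation are bounded separately. The impossibility result of \cite{MTY} led to benchmarks that are feasible in every round \cite{SV} or in every window \cite{Liak}. Our learner must respect her budget and can stop, so the guarantees are not comparable.

\subsection{Small-Loss Bounds and Pathwise Inequalities}

Our primal player is a variant of EXP4 \cite{ACFS}, analyzed by a supermartingale argument in the style of implicit exploration \cite{Neu}. Suppressing unlikely actions is an idea from small-loss regret bounds \cite{AAGO,ABL}, and \cite{Past} uses an abstention action for a different purpose.

Choosing prices to neutralize a continuous trading strategy is the idea of defensive forecasting \cite{VTS}; see \cite{RS} for the general link between regret and martingale inequalities. One component of our traders is the strategy behind the pathwise Doob inequality \cite{Acc}, and we scale positions by a function of a running maximum as in \cite{AY}. A $\sqrt{\log}$ price for an unknown scale also arises in unconstrained online optimization \cite{SM}. Our lower bounds draw on apple tasting \cite{HLL}, the small-budget example of \cite{BLS}, and the halving construction for load balancing \cite{ANR,KS}.

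\section{Bandits with Knapsacks and Many Resources}

\subsection{Problem Formulation and Assumptions}

There are $T$ rounds, a set $A$ of $K$ actions, and $m$ resources, each with budget $B\in[1,T]$. In round $t$ the learner picks $a_t\in A$ and observes only its reward $r_t(a_t)\in[0,1]$ and cost vector $c_t(a_t)\in[0,1]^m$. Her total cost on each resource may not exceed $B$. A null action $\perp\in A$ has zero reward and zero cost. Functions on $A$ extend linearly to the set $\Delta(A)$ of distributions. In our upper bounds, $r_t$ and $c_t$ may depend on the play before round $t$. Our lower bounds fix them in advance.

The learner knows some $\alpha\in[1,\infty]$ such that $r_t(a)\le\alpha\, c_{t,i}(a)$ for all $t,a,i$. The value $\alpha=\infty$ means that nothing is assumed. A ratio bound below $1$ reduces to $\alpha=1$ by rescaling the rewards. Note that $1\le\kappa\le1/\rho$.

Logarithms are natural unless a base is shown. The function $\psi(m,\nu)$ is increasing in $\nu$, the ratio $\psi(m,\nu)/\nu$ is decreasing in $\nu$, and $\frac12\log(m+1)\le\psi(m,1)\le\log(m+1)$.

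\subsection{The EMD Benchmark and Regret Definition}

A strategy is a sequence $x\in\Delta(A)^T$. We write $x\in G(D)$ if, for each resource $i$, there is $d\in[0,\rho]^T$ whose deviations $h_t=\sum_{s\le t}(c_{s,i}(x_s)-d_s)$ satisfy
\begin{equation}\label{eq:emd}
h_T=0\qquad\text{and}\qquad \textstyle\sum_{t=1}^T|h_t|\le D.
\end{equation}
For $m=1$ this is the definition in \cite{B25}. For a set $F$ of strategies, let
\[
\textstyle \opt_{D,F}=\sup_{x\in F\cap G(D)}\sum_t r_t(x_t),
\]
with value $0$ if the intersection is empty. The regret is $\opt_{D,F}-\alg$, where $\alg=\sum_t r_t(a_t)$. The benchmark is nondecreasing in $D$ and is at most $\min\{T,\alpha B\}=\kappa B$. Throughout, $N=|F|\ge2$. Our upper bounds hold against the whole convex hull $\conv F$.

\subsection{Benchmark and Small Budgets}

With a small budget, a strategy needs many rounds to make up for a deviation. This is the source of the quantity $\sqrt{\rho D}$.

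\begin{lemma}\label{lem:height}
If \eqref{eq:emd} holds, then $|h_t|\le\sqrt{2\rho D}$ for all $t$.
\end{lemma}

\begin{proof}
We have $h_0=h_T=0$ and $h_{s+1}\ge h_s-\rho$. Let $z=|h_t|$. If $h_t>0$, then $h_{t+j}\ge z-\rho j$. If $h_t<0$, then $-h_{t-j}\ge z-\rho j$. In both cases the index stays in $[T]$ while $z-\rho j>0$. Hence $D\ge\sum_{j\ge0}(z-\rho j)^+\ge z^2/(2\rho)$.
\end{proof}

\section{Algorithm \texttt{HedgedEMD}}

Prices lie in $\Lambda=\{\lambda\in\mathbb R^m_{\ge0}:\|\lambda\|_1\le1\}$, and we write $\Delta\lambda_t=\lambda_{t+1}-\lambda_t$.

A \emph{trader} has parameters $b,\eps\in(0,1]$, and we put $L=\log(1+1/b)\ge\log2$. For each resource, whose index we omit, it keeps four \emph{trackers} of the price:
\[
y_t=\lambda_t+b,\qquad y^*_t=\max\{y_t,\,y^*_{t-1}\},\qquad y^+_t=\max\{y_t,\,e^{-\eps}y^+_{t-1}\},\qquad y^-_t=\min\{y_t,\,e^{\eps}y^-_{t-1}\}.
\]
All four equal $y_1$ at time $1$ and stay in $[b,1+b]$. The trader's \emph{position} in the resource is
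\[
\phi_t=-\log\big(y_t\,y^*_t\,y^+_t\,y^-_t/b^4\big)\in[-4L,0].
\]
Collecting the positions into a vector, define the trader's \emph{profit}, its running maximum, and its \emph{leverage} by
\[
\textstyle \Pi_t=\sum_{s<t}\ip{\phi_s}{\Delta\lambda_s},\qquad \Pi^*_t=\max_{s\le t}\Pi_s,\qquad \beta_t=\exp\big(\Pi^*_t/(28L)\big),\qquad\beta_0=1.
\]
We use one trader for each $k=1,\dots,\lceil\log_4(2T)\rceil$, with parameters
\[
H_k=\sqrt{4^k\rho D_0\min\{1,m/k\}},\qquad \eps_k=\rho/H_k,\qquad b_k=\min\{1,k/m\},\qquad L_k=\log(1+1/b_k).
\]
Since $D_0\ge T$, we have $H_k\ge\sqrt B\ge1$, so $\eps_k\le1$. The total position is
\[
\textstyle\theta_t=48\sum_k4^{-k}H_k\,\beta^k_{t-1}\,\phi^k_t.
\]
Given the earlier prices, coordinate $i$ of $\theta_t$ is a continuous, strictly decreasing function $\theta_{t,i}(\cdot)$ of $\lambda_{t,i}$ alone. The price step of Algorithm~\ref{alg:main} is therefore a separable, strictly concave maximization.

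\begin{algorithm}[t]
\caption{\texttt{HedgedEMD}}\label{alg:main}
\DontPrintSemicolon
\KwIn{budget $B$, horizon $T$, ratio bound $\alpha\in[1,\infty]$, strategies $F$, guess $D_0\ge T$, confidence $\delta$}
$\gamma\gets\sqrt{\kappa\log(2N^2/\delta)/(KT)}$, \ $Q_0\gets0\in\mathbb R^m$, \ $w_1(f)\gets1$ for all $f\in F$\;
\For{$t=1,\dots,T$}{
$\lambda_t\gets\arg\max_{\lambda\in\Lambda}\sum_i\int_0^{\lambda_i}\big(Q_{t-1,i}+\theta_{t,i}(s)\big)\,ds$\;
$q_t\gets\sum_f w_t(f)f_t\big/\sum_f w_t(f)$\;
\emph{Select} each $a\in A$ with probability $(q_t(a)-\gamma)^+$, and \emph{skip} with the remaining probability\;
\eIf{an action $a$ is selected}{
Play $a_t=a$ and compute $\ell_t(a)=\big(1-r_t(a)+\kappa\ip{\lambda_t}{c_t(a)}\big)/(2\kappa)$\;
$w_{t+1}(f)\gets w_t(f)\big(1-\gamma f_t(a)\ell_t(a)/q_t(a)\big)$ for all $f\in F$\;
}{Play $a_t=\perp$ and set $w_{t+1}\gets w_t$\;}
$Q_t\gets Q_{t-1}+c_t(a_t)-\rho\one$\;
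If more than $B-1$ of some resource has been spent, stop and play $\perp$ in all later rounds\;
}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $D_0\ge T$ and $\delta\in(0,1)$. \texttt{HedgedEMD} never exceeds a budget. With probability at least $1-\delta$, simultaneously for all $D\ge D_0$,
\[
\opt_{D,\conv F}-\alg\le5\sqrt{\kappa KT\log(2N^2/\delta)}+O\Big(\kappa\sqrt{\rho D}\cdot\psi\big(m,1+\log(D/D_0)\big)\Big),
\]
where the hidden constant is absolute.
\end{theorem}

\noindent\textbf{Remark} The bound at $D_0$ also covers every $D<D_0$. If $D$ is known, take $D_0=\max\{D,T\}$. For $m=1$, rounding $D$ up to $T$ costs $O(\kappa\sqrt B)=O(\sqrt{\kappa T})$, which the first term absorbs.

\medskip
Let $\tau$ be the last round in which the loop is executed. We first analyze the primal player, which is the only place where probability is used.

\begin{lemma}\label{lem:primal}
Let $\iota=\log(2N^2/\delta)$. With probability at least $1-\delta$, every $x\in\conv F$ satisfies
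\[
\textstyle\sum_{t\le\tau}\big(r_t(x_t)-r_t(a_t)\big)\le\kappa\sum_{t\le\tau}\ip{\lambda_t}{c_t(x_t)-c_t(a_t)}+5\sqrt{\kappa KT\iota}.
\]
\end{lemma}

\begin{proof}
Define $\ell_t(a)\in[0,1]$ for every action by the formula in the algorithm. By linearity, it suffices to bound $2\kappa\sum_{t\le\tau}(\ell_t(a_t)-\ell_t(f_t))$ for $f\in F$.

A selected action has $q_t(a)>\gamma$, so all weights stay positive. Selecting $a$ multiplies the total weight by exactly $1-\gamma\ell_t(a)$. If $\mathcal S$ is the set of rounds with a selection, then
\[
\textstyle w_{\tau+1}(f)\le N\exp\big(-\gamma\sum_{t\in\mathcal S}\ell_t(a_t)\big).
\]
On the other hand, taking the expectation over the draw in round $t$,
\[
\EE_t\Big[\frac{w_t(f)}{w_{t+1}(f)}\Big]=1+\sum_{a:\,q_t(a)>\gamma}(q_t(a)-\gamma)\,\frac{\gamma f_t(a)\ell_t(a)}{q_t(a)-\gamma f_t(a)\ell_t(a)}\le1+\gamma\ell_t(f_t).
\]
Thus $\exp(-\gamma\sum_{s\le t}\ell_s(f_s))/w_{t+1}(f)$ is a nonnegative supermartingale that starts at $1$. Apply Markov's inequality at the bounded stopping time $\tau$ and take a union bound. With probability at least $1-\delta/2$, this quantity is at most $2N/\delta$ for every $f$, and so
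\[
\textstyle\sum_{t\in\mathcal S}\ell_t(a_t)-\sum_{t\le\tau}\ell_t(f_t)\le\iota/\gamma.
\]

A skipped round has $2\kappa\ell_t(a_t)=1$. Each round is skipped with conditional probability at most $\gamma K$, so the number $Z$ of skips satisfies $\EE[e^Z]\le e^{2\gamma KT}$. Also $Z\le T$. Hence $Z\le2\gamma KT+\min\{T,\iota\}$ with probability at least $1-\delta/2$. Altogether,
\begin{equation}\label{eq:primal}
\textstyle2\kappa\sum_{t\le\tau}\big(\ell_t(a_t)-\ell_t(f_t)\big)\le2\kappa\iota/\gamma+2\gamma KT+\sqrt{T\iota},
\end{equation}
and the choice of $\gamma$ gives the claim.
\end{proof}

The next three lemmas concern one trader and an arbitrary sequence $\lambda_1,\dots,\lambda_{\tau+1}\in\Lambda$. With $M_i=y^*_{\tau+1,i}$, define
\[
S=\sum_iM_i,\qquad V=\sum_i\sum_{t\le\tau}\frac{(\Delta\lambda_{t,i})^2}{M_i},\qquad E=\eps\sum_i\sum_{t\le\tau}\big(y^+_{t,i}-y^-_{t,i}\big).
\]
We first show that a strategy close to pacing can exploit the prices only if $S$ or $E$ is large.

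\begin{lemma}\label{lem:emd}
Every $x\in G(D)$ satisfies
\[
\sum_{t\le\tau}\ip{\lambda_t}{c_t(x_t)-\rho\one}\le\Big(\sqrt{2\rho D}+3\eps D+\frac{\rho}{2\eps}\Big)S+\frac{2\rho}{\eps}E.
\]
\end{lemma}

\begin{proof}
Fix a resource and omit its index. Let $d$ and $h$ be as in \eqref{eq:emd}, let $v=\eps M$, and for $t\le\tau$ define
\[
\bar\lambda_t=\max_{s\le\tau}\big(\lambda_s-3v|t-s|\big).
\]
This sequence is $3v$-Lipschitz, and $\lambda_t\le\bar\lambda_t\le M$. Since costs are nonnegative and $d_t\le\rho$,
\begin{equation}\label{eq:split}
\textstyle\sum_{t\le\tau}\lambda_t(c_t(x_t)-\rho)\le\sum_{t\le\tau}\bar\lambda_t(c_t(x_t)-d_t)+\rho\sum_{t\le\tau}(\bar\lambda_t-\lambda_t).
\end{equation}
By summation by parts and Lemma~\ref{lem:height}, the first sum on the right equals
\[
\textstyle\bar\lambda_\tau h_\tau-\sum_{t<\tau}(\bar\lambda_{t+1}-\bar\lambda_t)h_t\le M\big(\sqrt{2\rho D}+3\eps D\big).
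\]

For the second sum, let $W_t=y^+_t-y^-_t$ for $t\le\tau$, and let $W_{\tau+j}=(W_\tau-2vj)^+$ for $j\ge1$. Since $1-e^{-\eps}\le\eps$, in one step $y^+$ falls by at most $v$ and $y^-$ rises by at most $v$. So $W$ falls by at most $2v$ per step. Fix $\sigma>0$ and a round $t$ with $\bar\lambda_t-\lambda_t>\sigma$, and let $s$ attain the maximum in $\bar\lambda_t$.
\begin{itemize}
\item If $s\le t$, then $y^+_t\ge y_s-v(t-s)$. Hence $W_t\ge y^+_t-y_t>\sigma$.
\item If $s>t$, then $y^-_s\le y_t+v(s-t)$. Hence $W_s\ge y_s-y_t-v(s-t)>\sigma+2v(s-t)$, and $W>\sigma$ on all of $[s,2s-t]$.
\end{itemize}
In both cases, $t$ lies in a maximal run $I$ of consecutive indices with $W>\sigma$, or among the $|I|$ indices just before such a run. There are therefore at most $2\,|\{j:W_j>\sigma\}|$ such rounds $t$. Integrating over $\sigma$ gives
\[
\sum_{t\le\tau}(\bar\lambda_t-\lambda_t)\le2\sum_{j\ge1}W_j\le2\sum_{t\le\tau}W_t+\frac{W_\tau^2}{2v}\le2\sum_{t\le\tau}W_t+\frac{M}{2\eps}.
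\]
Substitute into \eqref{eq:split} and sum over resources.
\end{proof}

Next, the trader's profit covers $S$, $V$ and $E$, and it never falls far below an earlier value.

\begin{lemma}\label{lem:profit}
(a) $S/2+V/2+E\le\Pi_{\tau+1}+4L+mb$. \ (b) $\Pi_t\ge\Pi_s-7L$ whenever $1\le s\le t\le\tau+1$.
\end{lemma}

\begin{proof}
Fix a resource and one of its four trackers, $z$. Define
\[
\zeta(u)=\int_b^u\frac{\sigma-b}{\sigma}\,d\sigma=u-b-b\log\frac ub\ge0,\qquad \pi_j=\int_{z_j}^{z_{j+1}}\frac{y_{j+1}-\sigma}{\sigma}\,d\sigma.
\]
The point $z_{j+1}$ always lies between $z_j$ and $y_{j+1}$, so
\begin{equation}\label{eq:pi}
\pi_j\ge|y_{j+1}-z_{j+1}|\cdot|\log(z_{j+1}/z_j)|\ge0.
\end{equation}
Since $y_{j+1}-b=\lambda_{j+1}$, we also have
\begin{equation}\label{eq:id}
\lambda_{j+1}\log(z_{j+1}/z_j)=\pi_j+\zeta(z_{j+1})-\zeta(z_j).
\end{equation}
By summation by parts, the contribution of this tracker to $\Pi_t-\Pi_s$ is
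\begin{equation}\label{eq:parts}
X:=-\sum_{j=s}^{t-1}\Delta\lambda_j\log\frac{z_j}{b}=\lambda_s\log\frac{z_s}b-\lambda_t\log\frac{z_t}b+\sum_{j=s}^{t-1}\lambda_{j+1}\log\frac{z_{j+1}}{z_j}.
\end{equation}
If $z_s\le y_s$, then $\zeta(z_s)\le\lambda_s\log(z_s/b)$, and \eqref{eq:id} gives
\begin{equation}\label{eq:ledger}
\textstyle X\ge-L\lambda_t+\zeta(z_t)+\sum_{j=s}^{t-1}\pi_j.
\end{equation}

(a) Take $s=1$ and $t=\tau+1$, so that \eqref{eq:ledger} applies to all four trackers.
\begin{itemize}
\item For $z=y^*$, we have $\zeta(M)\ge M/2-b$, because $\log u\le u/2$.
\item For $z=y$, bounding the denominator in $\pi_j$ by $M$ gives $\pi_j\ge(\Delta\lambda_j)^2/(2M)$.
\item For $z=y^\pm$, either $z_{j+1}=y_{j+1}$ or $|\log(z_{j+1}/z_j)|=\eps$. So \eqref{eq:pi} gives $\pi_j\ge\eps|y_{j+1}-z_{j+1}|$.
\end{itemize}
Sum over trackers and resources, using $y^+_1=y^-_1$ and $\|\lambda_{\tau+1}\|_1\le1$.

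(b) We have $X\ge-L\lambda_t$ for $y$ and $y^-$ by \eqref{eq:ledger}. The same holds for the nondecreasing tracker $y^*$ by \eqref{eq:parts}. For $z=y^+$, let $n=\lceil L/\eps\rceil$. We claim that
\begin{equation}\label{eq:claim}
\sum_{j=s}^{t-1}\lambda_{j+1}\log\frac{z_{j+1}}{z_j}\ge-\eps\sum_{j=s}^{\min\{t,\,s+n\}-1}\lambda_{j+1}.
\end{equation}
If $t\le s+n$, this follows from $z_{j+1}\ge e^{-\eps}z_j$. Otherwise, by \eqref{eq:pi} and \eqref{eq:id}, the left side is at least $\sum_{j=s}^{s+n-1}\pi_j-\zeta(z_s)$. The update rule of $y^+$ gives
\[
\pi_j\ge\int_{e^{-\eps}z_j}^{z_j}\frac{(\sigma-y_{j+1})^+}{\sigma}\,d\sigma\ge\int_0^\eps(e^{-u}z_j-b)^+\,du-\eps\lambda_{j+1}.
\]
Since $z_j\ge e^{-\eps(j-s)}z_s$, the last integrals add up to at least $\int_0^{n\eps}(e^{-u}z_s-b)^+\,du$. This equals $\zeta(z_s)$, because $e^{-n\eps}z_s\le b$. So \eqref{eq:claim} holds.

The range of summation on the right of \eqref{eq:claim} is the same for every resource. Summing over trackers and resources therefore gives $\Pi_t-\Pi_s\ge-4L-\eps n\ge-5L-1\ge-7L$.
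\end{proof}

Part (b) lets the trader reinvest its profit safely.

\begin{lemma}\label{lem:lever}
$\sum_{t\le\tau}\beta_{t-1}\ip{\phi_t}{\Delta\lambda_t}\ge7L\big(\exp(\Pi_{\tau+1}/(28L))-2\big)$.
\end{lemma}

\begin{proof}
Since $\phi_t\in[-4L,0]^m$, we have $\Pi_{t+1}-\Pi_t\le4L$, and so $\beta_{t+1}\le e^{2/7}\beta_{t-1}\le2\beta_{t-1}$. By convexity, $\beta_{t+1}-\beta_t\le\beta_{t+1}(\Pi^*_{t+1}-\Pi^*_t)/(28L)$. Hence
\[
\textstyle\sum_{t\le\tau}\beta_{t-1}(\Pi^*_{t+1}-\Pi^*_t)\ge14L(\beta_{\tau+1}-1).
\]
Let $J_t=\Pi^*_t-\Pi_t$, which lies in $[0,7L]$ by Lemma~\ref{lem:profit}(b). As $\beta$ is nondecreasing, summation by parts gives
\[
\textstyle\sum_{t\le\tau}\beta_{t-1}(J_{t+1}-J_t)\le\beta_{\tau-1}J_{\tau+1}\le7L\beta_{\tau+1}.
\]
Subtract the second display from the first, and use $\Pi^*_{\tau+1}\ge\Pi_{\tau+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The stopping rule keeps the total cost on every resource at most $B$. Assume that the event of Lemma~\ref{lem:primal} holds, and fix $D\ge D_0$ and $x\in\conv F\cap G(D)$. The sum in \eqref{eq:emd} never exceeds $T^2\le TD_0$, so we may assume $D\le TD_0$.

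\paragraph{Rounds after stopping.}
If $\tau<T$, let $i$ be a resource that caused the stop, and let $\lambda_{\tau+1}$ be its unit vector. Then $Q_{\tau,i}>B-1-\rho\tau=\rho(T-\tau)-1$. If $\kappa=1/\rho$, the reward of $x$ after round $\tau$ is at most $T-\tau=\kappa\rho(T-\tau)$. If $\kappa=\alpha$, it is at most $\kappa\sum_{t>\tau}c_{t,i}(x_t)\le\kappa(\rho(T-\tau)+|h_\tau|)$. By Lemma~\ref{lem:height}, in both cases
\begin{equation}\label{eq:tail}
\textstyle\sum_{t>\tau}r_t(x_t)\le\kappa\big(\ip{\lambda_{\tau+1}}{Q_\tau}+1+\sqrt{2\rho D}\big).
\end{equation}
If $\tau=T$, we set $\lambda_{\tau+1}=0$, and \eqref{eq:tail} is trivial.

\paragraph{The price step.}
First-order optimality of $\lambda_t$ gives $\ip{Q_{t-1}+\theta_t}{\lambda-\lambda_t}\le0$ for all $\lambda\in\Lambda$. Let $g_t=c_t(a_t)-\rho\one$. Taking $\lambda=\lambda_{t+1}$,
\[
\textstyle\ip{\lambda_{\tau+1}}{Q_\tau}-\sum_{t\le\tau}\ip{\lambda_t}{g_t}=\sum_{t\le\tau}\ip{Q_t}{\Delta\lambda_t}\le\sum_{t\le\tau}\ip{g_t-\theta_t}{\Delta\lambda_t}.
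\]
Together with Lemma~\ref{lem:primal} and \eqref{eq:tail}, this yields
\begin{equation}\label{eq:master}
\textstyle\sum_{t\le T}r_t(x_t)-\alg\le5\sqrt{\kappa KT\iota}+\kappa\big(1+\sqrt{2\rho D}+\Gamma-Y\big),
\end{equation}
where
\[
\textstyle\Gamma=\sum_{t\le\tau}\ip{\lambda_t}{c_t(x_t)-\rho\one}+\sum_{t\le\tau}\ip{g_t}{\Delta\lambda_t},\qquad Y=\sum_{t\le\tau}\ip{\theta_t}{\Delta\lambda_t}.
\]

\paragraph{An upper bound on $\Gamma$.}
Let $k$ be the least positive integer with $4^kD_0\ge D$. Trader $k$ exists, $4^kD_0\le4D$, and $k\le\nu:=1+\log(D/D_0)$. Let $S,V,E$ refer to this trader. For each resource, $\sum_tg_{t,i}^2\le\sum_t|g_{t,i}|\le2B$. So
\[
\sum_{t\le\tau}\ip{g_t}{\Delta\lambda_t}\le\sum_{t\le\tau}\sum_i\Big(\frac{M_i\,g_{t,i}^2}{2\sqrt B}+\frac{\sqrt B\,(\Delta\lambda_{t,i})^2}{2M_i}\Big)\le H_k(S+V/2).
\]
Let $\mu=\max\{1,k/m\}$. Then $\rho D\le\mu H_k^2$, so $\sqrt{2\rho D}+3\eps_kD\le4.5\,\mu H_k$. Also $\mu S\le S+2k$, because $S\le2m$. Therefore
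\begin{align*}
\Gamma&\le H_k\big(4.5\,\mu S+S/2+2E+S+V/2\big)\tag{Lemma~\ref{lem:emd}, $\rho/\eps_k=H_k$}\\
&\le H_k\big(12(S/2+V/2+E)+9k\big)\tag{$\mu S\le S+2k$}\\
&\le12H_k\big(\Pi^k_{\tau+1}+4L_k+2k\big).\tag{Lemma~\ref{lem:profit}(a), $mb_k\le k$}
\end{align*}

\paragraph{A lower bound on $Y$.}
Apply Lemma~\ref{lem:lever} to every trader, and keep the exponential term only for trader $k$. Using $4^{-j}H_j\le2^{-j}\sqrt{\rho D_0}$, $L_j\le\log(m+1)$ and $e^u\ge u$,
\begin{align*}
Y&\ge336\,H_kL_k\exp\Big(\frac{\Pi^k_{\tau+1}}{28L_k}-k\log4\Big)-672\sum_j4^{-j}H_jL_j\\
&\ge12H_k\Pi^k_{\tau+1}-336(\log4)\,kH_kL_k-672\sqrt{\rho D_0}\log(m+1).
\end{align*}

\paragraph{Conclusion.}
The profit $\Pi^k_{\tau+1}$ cancels, and $\Gamma-Y\le O(kH_kL_k+\sqrt{\rho D_0}\log(m+1))$. If $k\le m$, then $kH_kL_k\le2\sqrt{\rho D}\cdot k\log(1+m/k)$. If $k>m$, then $kH_kL_k\le2\sqrt{\rho D}\cdot\sqrt{mk}\log2$. Both bounds are at most $4\sqrt{\rho D}\,\psi(m,k)\le4\sqrt{\rho D}\,\psi(m,\nu)$. Since $\rho D\ge\rho D_0\ge1$ and $\log(m+1)\le2\psi(m,\nu)$, the theorem follows from \eqref{eq:master}.
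\end{proof}

\begin{corollary}\label{cor:exp}
With $\gamma=\sqrt{\kappa\log(2N^2)/(KT)}$, the expected regret of \texttt{HedgedEMD} against $\opt_{D,\conv F}$ is
\[
O\Big(\sqrt{\kappa KT\log N}+\kappa\sqrt{\rho D}\cdot\psi\big(m,1+\log(D/D_0)\big)\Big)\qquad\text{for every }D\ge D_0.
\]
\end{corollary}

\begin{proof}
Inequality \eqref{eq:primal} holds with probability at least $1-\delta$ for any $\gamma>0$ and any $\delta$. For this $\gamma$, its right side is $O(\sqrt{\kappa KT\log N}\log(2/\delta))$. The rest of the proof is unchanged. Now integrate over $\delta\in(0,1)$.
\end{proof}

\section{Applications of Algorithm \texttt{HedgedEMD}}

In this section $m=1$. Because we compete with $\conv F$, there is no need to discretize $\Delta(A)$.

\subsection{Best Fixed Distribution at an Unknown Distance}

Let $F$ consist of the $K$ strategies that repeat one action, and let $\alpha=\infty$ and $D_0=T$. The algorithm then needs only $K$, $B$ and $T$. By Corollary~\ref{cor:exp}, for every $D\ge0$, its expected regret against the best fixed distribution in $G(D)$ is
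\[
O\Big(\sqrt{T/B}\cdot\big(\sqrt{KT\log K}+\sqrt{D\log(2+D/T)}\big)\Big).
\]

\subsection{Best Fixed Distribution in Each Disjoint Interval}

Split the horizon into $T/w$ intervals of length $w$. Let $\opt$ be the best reward of a strategy that, in each interval, plays one distribution and spends at most $\rho w$. The bound of \cite{B25} for this benchmark is $\alpha\cdot\tilde O(T\sqrt{K/w}+\sqrt{wT})$.

\begin{theorem}
For suitable $F$ and $D_0$, the expected regret of \texttt{HedgedEMD} against $\opt$ is
\[
O\big(T\sqrt{\kappa K\log K/w}+\min\{1,\alpha B/T\}\sqrt{wT}\big).
\]
\end{theorem}

\begin{proof}
Let $F$ be the $K^{T/w}$ strategies that repeat one action in each interval. Every benchmark strategy lies in $\conv F$. Let $d_t$ be its average cost over the interval containing $t$. Then $h$ vanishes at the end of each interval and $|h_t|\le\rho w$, so the strategy lies in $G(Bw)$. Apply Corollary~\ref{cor:exp} with $D=D_0=\max\{T,Bw\}$, and use $\kappa\sqrt{\rho D}\le\sqrt{\kappa T}+\kappa\rho\sqrt{wT}$.
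\end{proof}

\section{Optimality of Algorithm \texttt{HedgedEMD}}

Given $F$ and an algorithm, let $R(D)$ be the algorithm's worst-case expected regret against $\opt_{D,F}$, over all instances with ratio bound $\alpha$. Note that $0\le R(0)\le R(D)$. The first lower bound addresses the learning term. Its proof, in Appendix~\ref{app:a}, hides one valuable action among many expensive ones.

\begin{theorem}\label{thm:lb1}
Let $T\ge6$, $K\ge3$, $N\ge KT$ and $D\ge T/\kappa-B$. There is a set $F$ of at most $N$ strategies for which every algorithm has
\[
R(D)=\Omega\Big(\min\Big\{\kappa B,\ \sqrt{\kappa KT\log N/\log(KT)}\Big\}\Big).
\]
\end{theorem}

The condition on $D$ holds whenever $D\ge T$. If $\alpha\ge T/B$, it holds even for $D=0$.

The second lower bound addresses the distance term. Its proof, in Appendix~\ref{app:b}, applies even if the learner sees each round's rewards and costs before acting.

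\begin{theorem}\label{thm:lb2}
Let $K\ge4$, $B\le T/2$ and $D\ge T$. Let $n\ge1$ be an integer with $2n\log_2(2m)\le T$. There is a set $F$ of at most $1+m^n$ strategies for which every algorithm has
\[
R(D)+4^nR(0)=\Omega\Big(\kappa\min\big\{B,\ \sqrt{\rho D}\,\psi(m,n)\big\}\Big).
\]
In particular, $n=1$ gives $R(D)=\Omega(\kappa\min\{B,\sqrt{\rho D}\log(m+1)\})$.
\end{theorem}

Larger values of $n$ show that matching our guarantee at distance $0$ forces our dependence on the guess.

\begin{corollary}\label{cor:price}
Let $K=4$, $B\le T/2$, $D\ge D_0\ge T/(\kappa\rho)$ and $\nu=1+\log(D/D_0)$. Assume that $2\nu\log_2(2m)\le T$ and $\sqrt{\rho D}\,\psi(m,\nu)\le B$. Suppose that, for some constant $C$ and every $F$, an algorithm has
\[
R(0)\le C\big(\sqrt{\kappa KT\log N}+\kappa\sqrt{\rho D_0}\log(m+1)\big).
\]
Then $R(D)=\Omega_C(\kappa\sqrt{\rho D}\,\psi(m,\nu))$ for some $F$ with $\log N\le\nu\log(m+1)$.
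\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lb2} with $n=\lceil\nu/8\rceil\le\nu$. Since $\log N\le n\log(m+1)$ and $\sqrt{\kappa T}\le\kappa\sqrt{\rho D_0}$,
\[
4^nR(0)\le O\big(C\,4^{\nu/8}\sqrt\nu\,e^{-\nu/2}\big)\cdot\kappa\sqrt{\rho D}\,\psi(m,n).
\]
The first factor tends to $0$ as $\nu$ grows. So there is $\nu_0(C)$ such that $R(D)=\Omega(\kappa\sqrt{\rho D}\,\psi(m,n))$ whenever $\nu\ge\nu_0$, and $\psi(m,n)\ge\psi(m,\nu)/8$. For $\nu<\nu_0$, use the case $n=1$ together with $\psi(m,\nu)\le\nu_0\,\psi(m,1)$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Acc} B. Acciaio, M. Beiglb\"ock, F. Penkner, W. Schachermayer, J. Temme. A trajectorial interpretation of Doob's martingale inequalities. \emph{Ann. Appl. Probab.}, 2013.
\bibitem{ADL} S. Agrawal, N. Devanur, L. Li. An efficient algorithm for contextual bandits with knapsacks, and an extension to concave objectives. \emph{COLT}, 2016.
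\bibitem{ABL} Z. Allen-Zhu, S. Bubeck, Y. Li. Make the minority great again: first-order regret bound for contextual bandits. \emph{ICML}, 2018.
\bibitem{AAGO} C. Allenberg, P. Auer, L. Gy\"orfi, G. Ottucs\'ak. Hannan consistency in on-line learning in case of unbounded losses under partial monitoring. \emph{ALT}, 2006.
\bibitem{ACFS} P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
\bibitem{ANR} Y. Azar, J. Naor, R. Rom. The competitiveness of on-line assignments. \emph{J. Algorithms}, 1995.
\bibitem{AY} J. Az\'ema, M. Yor. Une solution simple au probl\`eme de Skorokhod. \emph{S\'eminaire de Probabilit\'es XIII}, 1979.
\bibitem{BKS} A. Badanidiyuru, R. Kleinberg, A. Slivkins. Bandits with knapsacks. \emph{J. ACM}, 2018.
\bibitem{BLS} A. Badanidiyuru, J. Langford, A. Slivkins. Resourceful contextual bandits. \emph{COLT}, 2014.
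\bibitem{B25} M. Braverman, J. Liu, J. Mao, J. Schneider, E. Xue. A new benchmark for online learning with budget-balancing constraints. arXiv:2503.14796, 2025.
\bibitem{B26} M. Braverman, J. Liu, J. Mao, J. Schneider, E. Xue. Optimally pacing budget spending and learning. arXiv:2610.11074, 2026.
\bibitem{CCK} M. Castiglioni, A. Celli, C. Kroer. Online learning with knapsacks: the best of both worlds. \emph{ICML}, 2022.
\bibitem{HLL} D. Helmbold, N. Littlestone, P. Long. Apple tasting. \emph{Information and Computation}, 2000.
\bibitem{ISSS} N. Immorlica, K. Sankararaman, R. Schapire, A. Slivkins. Adversarial bandits with knapsacks. \emph{J. ACM}, 2022.
\bibitem{KS} T. Kesselheim, S. Singla. Online learning with vector costs and bandits with knapsacks. \emph{COLT}, 2020.
\bibitem{Liak} N. Liakopoulos, A. Destounis, G. Paschos, T. Spyropoulos, P. Mertikopoulos. Cautious regret minimization: online optimization with long-term budget constraints. \emph{ICML}, 2019.
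\bibitem{MTY} S. Mannor, J. Tsitsiklis, J. Y. Yu. Online learning with sample path constraints. \emph{JMLR}, 2009.
\bibitem{Neu} G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. \emph{NeurIPS}, 2015.
\bibitem{Past} S. Pasteris, A. Rumi, M. Thiessen, S. Saito, A. Miyauchi, F. Vitale, M. Herbster. Bandits with abstention under expert advice. arXiv:2402.14585, 2024.
\bibitem{RS} A. Rakhlin, K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. \emph{COLT}, 2017.
\bibitem{SV} A. Sinha, R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. \emph{NeurIPS}, 2024.
\bibitem{Stradi} F. E. Stradi, M. Castiglioni, A. Marchesi, N. Gatti, C. Kroer. No-regret learning under adversarial resource constraints: a spending plan is all you need! arXiv:2506.13244, 2025.
\bibitem{SM} M. Streeter, H. B. McMahan. No-regret algorithms for unconstrained online convex optimization. \emph{NeurIPS}, 2012.
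\bibitem{VTS} V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. \emph{AISTATS}, 2005.
\end{thebibliography}

\appendix

\section{Complete Proof of Theorem~\ref{thm:lb1}}\label{app:a}

\begin{proof}
We give all resources the same costs, so assume $m=1$. Let
\[
n=\Big\lfloor\frac{\log N}{\log(KT)}\Big\rfloor\ge1,\qquad p=\Big\lceil\max\Big\{6,\ \frac1{\kappa\rho},\ 2\sqrt{\frac{T}{n\kappa(K-2)}}\Big\}\Big\rceil\le T.
\]
Cut the horizon into $C=\lfloor T/p\rfloor$ cycles of length $p$, followed by leftover rounds. Group consecutive cycles into at most $n$ epochs, each with at most $U=\lceil C/n\rceil$ cycles.

Besides $\perp$, there is a \emph{safe} action with cost $\rho$ and reward $\kappa\rho/2$, and there are $K-2$ \emph{risky} actions. A \emph{slot} is a pair consisting of a position in the cycle and a risky action, so there are $Y=(K-2)p$ slots. Each epoch has one \emph{good} slot, drawn uniformly and independently. Playing it costs $1/\kappa$ and earns $1$. Every other play of a risky action is \emph{bad}: it costs $1$ and earns $0$. All values lie in $[0,1]$ and obey the ratio bound.

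Define the surplus of a play as its reward minus $\kappa/2$ times its cost. The surplus is $0$ for the null and safe actions, $1/2$ for a good play, and $-\kappa/2$ for a bad play.

\paragraph{The benchmark.}
The set $F$ has one strategy for each choice of a slot per epoch, so $|F|\le Y^n\le N$. The strategy plays its slot in every cycle of the epoch. In the other rounds of the cycle it plays the safe action with probability
\[
\frac{\rho p-1/\kappa}{\rho(p-1)}\in[0,1],
\]
and $\perp$ otherwise. In leftover rounds it plays the safe action.

The strategy that chooses all the good slots spends exactly $\rho p$ per cycle. Its deviation from $d\equiv\rho$ rises once per cycle, by $1/\kappa-\rho$, and is zero at the end of each cycle. So $\sum_t|h_t|\le T(1/\kappa-\rho)\le D$. It spends $B$ in total and has surplus $C/2$. Hence $\opt_{D,F}\ge\kappa B/2+C/2$.

\paragraph{The learner.}
Her reward is at most $\kappa B/2$ plus her surplus, and leftover rounds contribute no positive surplus. Fix an epoch, and condition on her random bits and on the earlier epochs. List, in order, the $X\le Y$ distinct slots that she would try in this epoch if every risky play turned out bad.

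If the good slot is the $j$th on this list, she makes at least $j-1$ bad plays and at most $U$ good ones. If it is not on the list, she makes at least $X$ bad plays and no good one. The expected number of bad plays is thus at least
\[
\frac{X(X-1)}{2Y}+\frac{X(Y-X)}{Y}\ge\frac{X(Y-1)}{2Y}.
\]
Her expected surplus in the epoch is therefore at most $\frac{X}{2Y}\big(U-\kappa(Y-1)/2\big)$. This is nonpositive, because the choice of $p$ and the bound $Y\ge6$ give
\[
U\le\frac{T}{np}+1\le\frac{\kappa Y}4+1\le\frac{\kappa(Y-1)}2.
\]
Averaged over the instances, the regret is at least $C/2\ge T/(4p)=\Omega(\min\{T,\kappa B,\sqrt{\kappa KTn}\})$. Since $\kappa B\le T$, the theorem follows.
\end{proof}

\section{Complete Proof of Theorem~\ref{thm:lb2}}\label{app:b}

\begin{proof}
Let
\[
g=\min\{m,n\},\qquad J=\lfloor\log_2(m/g)\rfloor,\qquad w=\Big\lfloor\min\Big\{\sqrt{\frac{D}{\rho\lceil n/g\rceil}},\ \frac{T}{2n(J+1)}\Big\}\Big\rfloor.
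\]
The hypotheses give $w\ge1$. Choose $g$ disjoint groups of $2^J$ resources, and label the resources in each group by $\{0,1\}^J$. The horizon begins with $n$ epochs, and epoch $e$ uses group $e\bmod g$. An epoch consists of $J+1$ phases of $2w$ rounds each.

\paragraph{Hidden prices.}
For each epoch $e$, independently draw a uniform label $\sigma^e\in\{0,1\}^J$ and two fair coins $C_e,C'_e$. Read the coins in the order $C_1,C'_1,C_2,C'_2,\dots$. If the first head is some $C_e$, let $P\in\Lambda$ be the unit vector of resource $\sigma^e$ in the group of epoch $e$. In all other cases let $P=0$.

These variables are revealed gradually. In epoch $e$, bit $\sigma^e_j$ is revealed at the midpoint of phase $j\le J$. Coin $C_e$ is revealed at the midpoint of phase $J+1$, and $C'_e$ at the end of the epoch. Let $P_t$ be the expectation of $P$ given everything revealed before round $t$.

\paragraph{Costs and rewards.}
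There is a safe action with cost $\rho\one$, and there are two trading actions $a\in\{0,1\}$. In phase $j\le J$ of epoch $e$, let $I_a$ be the set of resources in the current group whose label begins with $(\sigma^e_1,\dots,\sigma^e_{j-1},a)$. In phase $J+1$, let $I_0=I_1=\{\sigma^e\}$. Action $a$ costs $\rho\one+\frac\rho2\one_{I_a}$ in the first half of the phase and $\rho\one-\frac\rho2\one_{I_a}$ in the second half. After the last epoch, the trading actions coincide with the safe action. Any further non-null actions are copies of the safe action. Every non-null action has reward
\begin{equation}\label{eq:fair}
r_t(a)=\tfrac\kappa4\big(\rho+\ip{P_t}{c_t(a)-\rho\one}\big).
\end{equation}
Non-null costs lie in $[\rho/2,3\rho/2]$ and non-null rewards in $[\kappa\rho/8,3\kappa\rho/8]$. So all values lie in $[0,1]$ and obey the ratio bound.

The set $F$ contains the strategy that always plays safe. It also contains the $2^{Jn}\le m^n$ strategies that choose one trading action for each phase $j\le J$ of each epoch and play action $0$ in all other rounds.

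\paragraph{The learner.}
For $a=\perp$, the right side of \eqref{eq:fair} is nonnegative, so it bounds the reward of every action. The vector $c_t(a_t)$ depends only on the learner's random bits and on what is revealed before round $t$. We may therefore replace $P_t$ by $P$ in expectation, and the budget constraints give
\begin{equation}\label{eq:nogain}
\textstyle\EE[\alg]\le\frac{\kappa B}4+\frac\kappa4\,\EE\big[\ip{P}{\sum_tc_t(a_t)-B\one}\big]\le\frac{\kappa B}4.
\end{equation}

\paragraph{The benchmarks.}
The safe strategy lies in $G(0)$ and earns $\kappa B/4$ on every instance. Let $\mathcal E$ be the event that all coins are tails, which has probability $4^{-n}$. On $\mathcal E$, consider the strategy $x\in F$ that plays $1-\sigma^e_j$ in phase $j\le J$ of epoch $e$.

The $J+1$ sets that $x$ trades during an epoch partition the current group. So each resource is traded in at most $\lceil n/g\rceil$ phases. Relative to $d\equiv\rho$, each such phase returns the deviation to zero and adds $\rho w^2/2$ to $\sum_t|h_t|$. Hence $x\in G(D)$.

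To compute the reward of $x$, fix an epoch $e$. Let $P'\in\Lambda$ be the expectation of $P$ given that the first $2e$ coins are tails. Let $u_t$ be the uniform distribution on the resources of the current group that agree with the revealed bits of $\sigma^e$. On $\mathcal E$, during epoch $e$, we have $P_t=\frac12u_t+\frac14P'$ until $C_e$ is revealed, and $P_t=\frac12P'$ afterwards.

It follows that the total price of the set traded by $x$ falls at the midpoint of every phase. It falls by exactly $\frac14$ when $j\le J$, and by at least $\frac12-\frac14$ when $j=J+1$. By \eqref{eq:fair}, $x$ earns at least $\frac\kappa4\cdot\frac{\rho w}2\cdot\frac14$ more than the safe strategy in each phase. So on $\mathcal E$,
\[
\opt_{D,F}\ge\kappa B/4+\Xi,\qquad\text{where }\Xi=\kappa\rho w\,n(J+1)/32.
\]

\paragraph{Conclusion.}
Use the guarantee $R(D)$ on the instances in $\mathcal E$ and the guarantee $R(0)$ on all others. By \eqref{eq:nogain},
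\[
0\le\EE[\kappa B/4-\alg]\le4^{-n}\big(R(D)-\Xi\big)+R(0),
\]
so $R(D)+4^nR(0)\ge\Xi$. By the choice of $w$,
\[
\Xi\ge\frac{\kappa}{64}\min\Big\{\frac{n(J+1)}{\sqrt{\lceil n/g\rceil}}\sqrt{\rho D},\ \frac B2\Big\}.
\]
If $n\le m$, then $g=n$ and $m/n<2^{J+1}$, so $n(J+1)\ge\psi(m,n)$. If $n>m$, then $g=m$, $J=0$, and $n/\sqrt{\lceil n/m\rceil}\ge\sqrt{mn/2}\ge\psi(m,n)/\sqrt2$. In both cases $\Xi=\Omega(\kappa\min\{B,\sqrt{\rho D}\,\psi(m,n)\})$.
\end{proof}

\end{document}
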